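\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{A Largest Code Approach to Source Channel Separation for Sphere Packing Optimal Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
\textit{Elkayam and Feder \cite{EF} showed that if a sphere packing optimal source can be sent over a general channel with maximum distortion level $d_{max}$, then the capacity of the channel is at least $R(d_{max})$, where $R(\cdot)$ is the rate distortion function of the source. We prove this theorem directly from the definition of capacity. The proof takes a largest channel code with a given average error probability and uses the fact that one more codeword cannot be added to it. It needs no random codebook, no information density and no coding theorem. For channels with the strong converse property, the same inequality gives the theorem with the average distortion level in place of $d_{max}$.}

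\section{Introduction}

Shannon \cite{Shannon} proved that a memoryless source can be sent optimally over a memoryless channel by compressing it and then protecting the resulting bits. Later work treated channels with memory \cite{Gallager} and almost lossless transmission of general sources \cite{VVS}. For a general channel, the difficult direction is to show that a good joint source channel coding (JSCC) scheme implies a large capacity.

The answer depends on how distortion is measured. Agarwal, Sahai and Mitter \cite{ASM,AMS} proved the implication for memoryless sources under the \textbf{maximum distortion} criterion, and observed that it can fail under the \textbf{average distortion} criterion. Elkayam and Feder \cite{EF} extended it to sphere packing optimal (SPO) sources. These are the sources for which every distortion ball, outside an atypical set, has probability at most about $2^{-nR(d)}$. They also treated average distortion over channels with the strong converse property.

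Both known proofs rest on the construction of a channel code. In \cite{EF}, a change of measure turns the JSCC scheme into a bound on the information spectrum. The capacity formula of Verd\'u and Han \cite{VH} then supplies a code, through Feinstein's greedy construction \cite{Feinstein} and a second change of measure. In \cite{ASM,AMS}, the codewords are drawn independently from the source, and the decoder looks for a unique typical codeword close to the reproduction. Three error events are bounded, one of them by a union bound over the codebook. For a single channel, a deterministic code can then be extracted from the ensemble. This argument carries over readily to SPO sources, and is the shortest earlier route that we know.

In this paper we construct no code. The definition of capacity already provides a largest code with error probability at most $\epsilon$. We try to add one codeword to it, and record the failure of the attempt as an inequality (Lemma~\ref{lem:largest}). Averaging this inequality over the source gives the lower bound on the size of the code (Lemma~\ref{lem:jscc}). The bound is essentially the one that random coding gives, so the contribution is the proof. From it we obtain the main theorem of \cite{EF} under its original hypotheses, and the average distortion version under the strong converse property. A further statement in \cite{EF}, that the two distortion levels of an optimal scheme coincide, needs an additional hypothesis. We give a counterexample and a corrected statement.

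Several ideas come from earlier work. The test that we attach to a source word is the decoding test of \cite{ASM}, and it is related to the list decoding view of lossy JSCC in \cite{KV}. Arguing from a code that cannot be extended is due to Feinstein \cite{Feinstein}. In his argument the new codeword receives only unused outputs, so the code must be built with small decoding sets. Here the new codeword takes its whole decoding set away from the old ones, and an arbitrary largest code can be used. The closest relative of Lemma~\ref{lem:largest} that we know is due to Barman and Fawzi \cite[Lemma 3.2]{BF}, who bound a linear programming relaxation of channel coding in terms of the gain from one additional codeword. None of these results is used below.

\section{Preliminaries}

\subsection{Notation}

Capital letters such as $S_n$ and $Y_n$ denote random variables, and logarithms are to base 2. As in \cite{EF}, the alphabets are discrete and need not be Cartesian products. Lemmas~\ref{lem:largest} and \ref{lem:jscc} hold for arbitrary measurable alphabets, with integrals in place of sums over the alphabets.

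\subsection{Definitions}

\begin{definition}[Source, channel, JSCC scheme]
A general source is a sequence of random variables $S_n\in\cS_n$, with distortion measures $d_n:\cS_n\times\hat{\cS}_n\to[0,\infty)$. A general channel is a sequence of transition laws $W_n$ from $\cX_n$ to $\cY_n$. A JSCC scheme consists of maps $f_n:\cS_n\to\cX_n$ and $g_n:\cY_n\to\hat{\cS}_n$. Let $Y_n$ be the output for the input $f_n(S_n)$, and let $D_n=d_n(S_n,g_n(Y_n))$. The maximum and average distortion levels are
\[
d_{max}=\inf\{\alpha:\Pr\{D_n\ge\alpha\}\to0\},\qquad
d_{avg}=\limsup_{n\to\infty}\E D_n .
\]
\end{definition}

\begin{definition}[Rate distortion function \cite{Han}]
$R(d)$ is the infimum of the numbers $r$ for which there is a sequence of source codes with at most $2^{nr}$ reproduction words for all large $n$, and with maximum distortion level at most $d$.
\end{definition}

The function $R$ is nonincreasing. It is also right continuous, by the routine diagonal argument in Appendix~\ref{app:cont}. If $R(d)=\infty$, it is to be read in the estimates below as an arbitrarily large finite number.

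\begin{definition}[SPO source \cite{EF}]
The source is sphere packing optimal if there are sets $\cA_n\subset\cS_n$ with $\Pr\{S_n\notin\cA_n\}\to0$, and numbers $k_n\to0$, such that for all $d\ge0$ and $\hat s\in\hat{\cS}_n$,
\begin{equation}\label{eq:spo}
\Pr\{S_n\in\cA_n,\ d_n(S_n,\hat s)\le d\}\le 2^{-n(R(d)+k_n)} .
\end{equation}
\end{definition}

\subsection{Channel Coding Notation}

\begin{definition}[Codes and capacity \cite{VH}]
A code of size $M$ is a list of inputs $x_1,\dots,x_M$, not necessarily distinct, with disjoint decoding sets $B_1,\dots,B_M\subset\cY_n$. For $0<\epsilon<1$, it is an $\epsilon$-code if its average error probability is at most $\epsilon$, that is,
\[
\sum_{i=1}^M W_n(B_i|x_i)\ge(1-\epsilon)M .
\]
Let $M_n(\epsilon)\ge1$ be the supremum of the sizes of $\epsilon$-codes. The $\epsilon$-capacity and the capacity are
\[
C_\epsilon=\liminf_{n\to\infty}\frac1n\log M_n(\epsilon),\qquad
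C=\inf_{0<\epsilon<1}C_\epsilon .
\]
The channel has the strong converse property if $\frac1n\log M_n(\epsilon)\to C$ for every $0<\epsilon<1$.
\end{definition}

\section{Joint Source Channel Lemma}

The first lemma concerns the channel alone.

\begin{lemma}[Largest code]\label{lem:largest}
Let $(x_i,B_i)_{i=1}^M$ be an $\epsilon$-code of size $M=M_n(\epsilon)<\infty$. Then for every input $x$ and every set of outputs $B$,
\begin{equation}\label{eq:largest}
W_n(B|x)\le 1-\epsilon+\sum_{i=1}^M W_n(B|x_i).
\end{equation}
\end{lemma}

\begin{proof}
Add the codeword $x$ with decoding set $B$, and replace each $B_i$ by $B_i\setminus B$. The new code is too large to be an $\epsilon$-code, so
\[
(1-\epsilon)(M+1)>W_n(B|x)+\sum_{i=1}^M W_n(B_i\setminus B|x_i)
\ge W_n(B|x)+(1-\epsilon)M-\sum_{i=1}^M W_n(B|x_i).\qedhere
\]
\end{proof}

A JSCC scheme offers a candidate pair $(x,B)$ for each source word.

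\begin{lemma}[JSCC lemma]\label{lem:jscc}
If the source is SPO, then for every JSCC scheme, every $d\ge0$ and every $0<\epsilon<1$,
\begin{equation}\label{eq:jscc}
M_n(\epsilon)\ge\bigl(\epsilon-\Pr\{D_n>d\}-\Pr\{S_n\notin\cA_n\}\bigr)\,2^{n(R(d)+k_n)} .
\end{equation}
In particular, $C_\epsilon\ge R(d)$ whenever $\limsup_n\Pr\{D_n>d\}<\epsilon$.
\end{lemma}

\begin{proof}
We may assume that $M_n(\epsilon)$ is finite. For a source word $s$, let
\[
B(s)=\{y:\ s\in\cA_n,\ d_n(s,g_n(y))\le d\}.
\]
By \eqref{eq:spo}, each fixed $y$ belongs to $B(S_n)$ with probability at most $p=2^{-n(R(d)+k_n)}$. Hence $\E\,W_n(B(S_n)|x_i)\le p$ for each codeword $x_i$ of the largest code. Put $x=f_n(S_n)$ and $B=B(S_n)$ in \eqref{eq:largest} and take expectations:
\[
\Pr\{S_n\in\cA_n,\ D_n\le d\}\le 1-\epsilon+M_n(\epsilon)\,p .
\]
The left side is at least $1-\Pr\{D_n>d\}-\Pr\{S_n\notin\cA_n\}$, which gives \eqref{eq:jscc}. Under the last hypothesis, the first factor in \eqref{eq:jscc} exceeds a positive constant for all large $n$, so $C_\epsilon\ge R(d)$.
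\end{proof}

\begin{remark}
For finite channel alphabets, \eqref{eq:jscc} also holds for maximal error probability, with no expurgation. Choose a code, of any size, that maximizes $\sum_i\bigl(W_n(B_i|x_i)-(1-\epsilon)\bigr)$. A maximizer exists, because this sum is at most $|\cY_n|-(1-\epsilon)M$ and equals $\epsilon$ for a suitable code of size one. No term is negative, since otherwise we could delete it. So every codeword has error probability at most $\epsilon$. Adding $(x,B)$ as above cannot increase the sum, so this code satisfies \eqref{eq:largest}, and the proof of Lemma~\ref{lem:jscc} applies to it.
\end{remark}

\section{Source Channel Separation Theorems}

\subsection{Maximum distortion}

\begin{theorem}[{\cite[Theorem 1]{EF}}]\label{thm:max}
Suppose that a JSCC scheme sends an SPO source over a general channel with maximum distortion level $d_{max}<\infty$. Then $C\ge R(d_{max})$, so every rate below $R(d_{max})$ is achievable.
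\end{theorem}

\begin{proof}
For $d>d_{max}$ we have $\Pr\{D_n>d\}\to0$. By Lemma~\ref{lem:jscc}, $C_\epsilon\ge R(d)$ for every $\epsilon$, so $C\ge R(d)$. Let $d\downarrow d_{max}$.
\end{proof}

\begin{remark}
Right continuity is used only in the last step. The proof in \cite{EF} starts from $\Pr\{D_n>d_{max}\}\to0$, which the definition of $d_{max}$ as an infimum does not guarantee. If that limit is assumed, we can take $d=d_{max}$ at once and Appendix~\ref{app:cont} is not needed.
\end{remark}

\subsection{Average distortion}

The next theorem is the average distortion result announced in the abstract of \cite{EF}.

\begin{theorem}\label{thm:avg}
Suppose that a JSCC scheme sends an SPO source with average distortion level $d_{avg}<\infty$ over a channel with the strong converse property. Then $C\ge R(d_{avg})$.
\end{theorem}

\begin{proof}
For $d>d_{avg}$, Markov's inequality gives $\limsup_n\Pr\{D_n>d\}\le d_{avg}/d<1$. Choose $\epsilon$ with $d_{avg}/d<\epsilon<1$. By Lemma~\ref{lem:jscc}, $C=C_\epsilon\ge R(d)$. Let $d\downarrow d_{avg}$.
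\end{proof}

Theorem 2 of \cite{EF} is worded differently. It says that in this setting $d_{max}=d_{avg}$ for an optimal scheme. The property of optimality used there is that no scheme has a maximum distortion level below the given $d_{avg}$, and we adopt it as the definition. When the distortion measures are uniformly bounded, every scheme satisfies $d_{avg}\le d_{max}$, so a scheme that minimizes $d_{avg}$ is optimal in this sense. The statement can fail when $R$ is equal to $C$ on an interval, and it holds otherwise.

\begin{theorem}\label{thm:coincide}
Let the source be SPO and let the channel have the strong converse property. Suppose that $R(d)=C$ for at most one value of $d$. Then every optimal scheme with $d_{avg}<\infty$ satisfies $d_{max}=d_{avg}$.
\end{theorem}

The proof and the counterexample are in Appendix~\ref{app:opt}. Theorems~\ref{thm:max} and \ref{thm:avg} do not depend on them.

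\section{Further Research}

We have treated one sender and one known channel. Two settings remain outside the argument.
\begin{itemize}
\item The multiple access channel, for which \cite{EF} sketches an extension. There, a new codeword for one sender creates a new message pair with every codeword of the other.
\item Compound channels with common randomness, which the random coding proof of \cite{AMS} does cover. A largest code depends on the channel, so Lemma~\ref{lem:largest} does not apply directly.
\end{itemize}

\appendices

\section{Right Continuity of $R$}\label{app:cont}

Since $R$ is nonincreasing, it suffices to show that $R(d)\le r$ whenever $r>\sup_{d'>d}R(d')$. For each $j\ge1$, take a sequence of source codes that witnesses $R(d+1/j)<r$. Choose $N_1<N_2<\cdots$ so that, for $n\ge N_j$, the code in the $j$th sequence has at most $2^{nr}$ words and its distortion exceeds $d+2/j$ with probability at most $1/j$. Use the $j$th sequence for $N_j\le n<N_{j+1}$. The resulting codes have at most $2^{nr}$ words and maximum distortion level at most $d$. Hence $R(d)\le r$.

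\section{Distortion Levels of an Optimal Scheme}\label{app:opt}

\subsection{Proof of Theorem~\ref{thm:coincide}}

Write $a=d_{avg}$, and suppose that $R(d)<C$ for some $0\le d<a$. Then there are source codes with maximum distortion level at most $d$, and channel codes of at least the same size with average error probability tending to zero. Concatenate them, shifting the source index cyclically modulo the size of the channel code. Averaged over all shifts, the probability of a wrong index equals the average error probability, so some shift does at least as well. The resulting scheme has maximum distortion level at most $d<a$, contrary to optimality.

Thus $R\ge C$ on $[0,a)$. Since $R$ is nonincreasing and takes the value $C$ at most once, in fact $R>C$ on $[0,a)$. For $d$ in this interval, the strong converse property gives $M_n(\epsilon)2^{-n(R(d)+k_n)}\to0$. By \eqref{eq:jscc}, $\liminf_n\Pr\{D_n>d\}\ge\epsilon$ for every $\epsilon<1$, so $\Pr\{D_n\le d\}\to0$. It follows that $\E(a-D_n)^+\to0$, and therefore
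\[
\limsup_{n\to\infty}\E|D_n-a|=\limsup_{n\to\infty}\bigl(\E D_n-a+2\,\E(a-D_n)^+\bigr)=0 .
\]
So $D_n\to a$ in probability, and $d_{max}=a$. \hfill$\square$

\subsection{The hypothesis on $R$ cannot be dropped}

Let $S_n$ be uniform on $\cS_n=\hat{\cS}_n=\{0,1\}^n$. Let $d_n(s,\hat s)$ be $0$ if $s=\hat s$ and $1$ otherwise. Then $R(d)=1$ for $0\le d<1$ and $R(d)=0$ for $d\ge1$. The source is SPO with $\cA_n=\cS_n$ and $k_n=0$.

Let $W_n$ be the noiseless channel on $\{0,1\}^{n-1}$. Since $2^{n-1}\le M_n(\epsilon)\le2^{n-1}/(1-\epsilon)$, it has the strong converse property with $C=1$.

A decoder produces at most $2^{n-1}$ different words, so every scheme has $\Pr\{D_n=1\}\ge1/2$. Hence every scheme has $d_{max}=1$ and $d_{avg}\ge1/2$. Sending the first $n-1$ bits attains $d_{avg}=1/2$. This scheme is optimal, and its two distortion levels differ.

\end{document}
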